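# The Critical Predictor Length of Asynchronous N-block PCPM with Random Arrivals

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the asynchronous solution of the block-separable problem

$$
\begin{aligned}
\underset{x_1,\dots,x_N}{\text{minimize}}\quad & f(x)=\sum_{i=1}^N f_i(x_i)\\
\text{subject to}\quad & x_i\in\mathcal X_i,\quad i=1,\dots,N,\\
& Ax=\sum_{i=1}^N A_ix_i=b,
\end{aligned}\tag{1}
$$

where each $f_i$ is a real-valued convex function on a Euclidean space and each $\mathcal X_i$ is closed and convex.

Chen and Liu [8] gave an asynchronous $N$-block version, AN-PCPM, of the predictor corrector proximal multiplier method of Chen and Teboulle [7]. A main processor updates the multiplier $\lambda$ whenever some workers report, and returns to them the predictor $\lambda+\rho(Ax-b)$. Chen and Liu remark that convexity no longer suffices in the presence of delays, and they state an $O(1/k)$ rate under strong convexity. The delays in their experiments, however, are random. We ask *which random arrival patterns the predictor tolerates without strong convexity.*

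We answer this for the predictor $\lambda+\theta\rho(Ax-b)$ of any length $\theta$, with arrivals driven by any finite irreducible Markov chain. Let $m_i$ be the mean gap between reports of worker $i$, and let $v_i$ be the variance rate of its clock, defined in (2). The critical length is

$$
\theta^*=\max_i\Big(m_i-1+\frac{v_i}{2}\Big).
$$

- If $\theta>\theta^*$, then for small constant steps the iterates converge almost surely, with an $O(1/k)$ ergodic rate. For memoryless arrivals this holds on every convex problem with a saddle point, with an explicit step size. For other arrivals it holds under a primal error bound.
- If $\theta<\theta^*$, then one fixed, well-conditioned problem diverges in mean square for all small steps. With enough independent workers, divergence is almost sure.

In particular, the unmodified algorithm of [8] has a phase transition at arrival probability $3/5$.

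Without delays, the method is the Chambolle–Pock iteration [6]. Its convergence for $\theta>1/2$ is due to Banert, Upadhyaya and Giselsson [4], and for $0<\theta\le1/2$ to Upadhyaya [15]. This is the case $\theta^*=0$ of our formula. Randomized versions [2, 5] update a random block from current information, whereas here a worker's information is as old as its previous report. Delayed primal-dual methods are studied in [13, 16] under other protocols. Convergence without strong convexity can also be obtained by changing the method. Combettes and Eckstein [9] use a projection step, and Zhang and Jaillet [17] build a known periodic schedule into the updates. Hsieh et al. [11] showed that delays call for longer extrapolation in online learning, and Adibi et al. [1] showed that delays can destabilize the extragradient method. To our knowledge, no exact threshold for random arrivals with stale multipliers has been published.

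Our proofs borrow three ideas. Function values and consecutive subgradient inequalities enter the Lyapunov function as in [4]. We average over the chain with perturbed test functions [12]. The divergence proof is a small-noise expansion of a Lyapunov exponent, in the spirit of [3]. We do not use the asynchronous theorem of [8]. Its proof treats an expression $\|u\|^2+\|u-v\|^2-\|v\|^2$ as nonnegative, which fails at $u=v/2\ne0$.

Section 2 describes the algorithm and proves convergence above the threshold. Section 3 proves divergence below it. Section 4 gives examples, including nonlinear coupling constraints, and Section 5 lists what remains open.

## 2 Extending the Asynchronous N-block PCPM Algorithm to Random Arrivals

### 2.1 AN-PCPM Algorithm with a General Predictor

Fix a step size $\rho>0$ and a predictor length $\theta\ge0$. The task of worker $i$ is to evaluate

$$
\operatorname{Prox}_i(x_i,\gamma)=\underset{z\in\mathcal X_i}{\arg\min}\ f_i(z)+\langle\gamma,A_iz\rangle+\frac1{2\rho}\|z-x_i\|^2 .
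$$

Let $\mathcal A_k$ be the set of workers whose results arrive at iteration $k$. We write $x_i^k$ for the value held by the main processor, and $z_i^k$ for the value that worker $i$ is computing.

> **Algorithm 1** (AN-PCPM with predictor length $\theta$)
>
> **Initialization.** Choose $x_i^0\in\mathcal X_i$ and $\lambda^0$. Set $\gamma^0=\lambda^0+\theta\rho(Ax^0-b)$ and $z_i^0=\operatorname{Prox}_i(x_i^0,\gamma^0)$.
>
> For $k=0,1,\dots$:
>
> 1. (Arrivals) $x_i^{k+1}=z_i^k$ for $i\in\mathcal A_k$, and $x_i^{k+1}=x_i^k$ otherwise.
> 2. (Corrector) $\lambda^{k+1}=\lambda^k+\rho(Ax^{k+1}-b)$.
> 3. (Predictor) $\gamma^{k+1}=\lambda^{k+1}+\theta\rho(Ax^{k+1}-b)$.
> 4. (Workers) $z_i^{k+1}=\operatorname{Prox}_i(x_i^{k+1},\gamma^{k+1})$ for $i\in\mathcal A_k$, and $z_i^{k+1}=z_i^k$ otherwise.

For $\theta=1$ this is the iteration of [8, Algorithms 2–3 and Appendix B].

**Definition 2.1 (Markov Schedule).** A *Markov schedule* has the form $\mathcal A_k=\mathcal A(s_{k+1})$. Here $(s_k)$ is an irreducible Markov chain on a finite set $\mathcal S$, started at a fixed state, and every worker belongs to some $\mathcal A(s)$. The schedule is *memoryless* if the sets $\mathcal A_k$ are i.i.d.

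Workers may be correlated, and a bound on the delays is allowed but not required. Let $n_i(k)$ count the arrivals of worker $i$ in the first $k$ iterations. Define

$$
p_i=\lim_{k\to\infty}\frac{\mathbb E\,n_i(k)}k,\qquad m_i=\frac1{p_i},\qquad
v_i=\lim_{k\to\infty}\frac{\operatorname{Var}\big(m_in_i(k)\big)}k,\tag{2}
$$

and put $\theta_i=m_i-1+v_i/2$ and $\theta^*=\max_i\theta_i$. A memoryless schedule has $v_i=m_i-1$. Let $P$ be the block-diagonal matrix with blocks $p_iI$.

### 2.2 Convergence Analysis

The first assumption is in force throughout. Write $\mathcal X=\prod_i\mathcal X_i$, and let $\mathcal N_{\mathcal X}$ denote its normal cone.

**Assumption 2.1 (Existence of a Saddle Point).** The Lagrangian $f(x)+\langle\lambda,Ax-b\rangle$, with $x\in\mathcal X$, has a saddle point $(x^*,\lambda^*)$.

The second is needed only for schedules with memory.

**Assumption 2.2 (Primal Error Bound).** There is $a>0$ such that, for all $x\in\mathcal X$, all $\lambda$ and all $e\in\partial f(x)+\mathcal N_{\mathcal X}(x)+A^T\lambda$,

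$$
\|x-x^*\|\le a\big(\|e\|+\|Ax-b\|\big).
$$

This holds for equality-constrained convex quadratic programs with a unique solution. When $\mathcal X$ is bounded, it only needs checking for small residuals. It therefore also holds for linear and convex quadratic programs over polytopes with a unique solution, since polyhedral multifunctions are locally upper Lipschitz [14].

For the estimates, fix a saddle point and **measure $x,z$ from $x^*$ and $\lambda,\gamma$ from $\lambda^*$**. Put $K=\rho A$, $K_i=\rho A_i$, $\varphi=1+\theta$, and

$$
F_i(x_i)=\rho\big[f_i(x_i^*+x_i)-f_i(x_i^*)+\langle\lambda^*,A_ix_i\rangle\big],
$$

with $F_i(x_i)=+\infty$ if $x_i^*+x_i\notin\mathcal X_i$. Then $F_i\ge0=F_i(0)$. Let $F=\sum_iF_i$.

We drop the index $k$, mark the next iterate by $+$, and write $DZ=Z^+-Z$. The symbol $\mathbb E_k$ denotes expectation given $s_0,\dots,s_k$. Let $\xi_i$ be the indicator of $i\in\mathcal A_k$, and let $q_i$ be $K_i^T$ times the last predictor sent to worker $i$. Define

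$$
\begin{aligned}
d_i&=z_i-x_i, & r&=Kx, & w_i&=K_i^T\lambda-q_i,\\
u_i&=-d_i-q_i, & J_i&=\langle K_ix_i,r\rangle, & \ell_i&=F_i(x_i)+\langle K_ix_i,\lambda\rangle .
\end{aligned}
$$

Note that $\sum_iJ_i=\|r\|^2$. Optimality of $z_i$ gives $u_i\in\partial F_i(z_i)$, so

$$
\beta_i:=F_i(x_i)-F_i(z_i)+\langle u_i,d_i\rangle\ge0 .
$$

Algorithm 1 gives $Dx_i=\xi_id_i$, $D\lambda=r^+$, and

$$
w_i^+=(1-\xi_i)(w_i+K_i^Tr^+)-\xi_i\theta K_i^Tr^+,\qquad Dq_i=\xi_i(w_i+\varphi K_i^Tr^+).\tag{3}
$$

**Lemma 2.1 (One-step Relations).** For every arrival set,

$$
D\big(\|x_i\|^2+2\langle x_i,w_i\rangle\big)\le\xi_i\big(\|d_i\|^2+2\beta_i-2\ell_i\big)+2(1-\varphi\xi_i)J_i^+,\tag{4}
$$

$$
D\|\lambda-r\|^2=\sum_i(2\ell_i-J_i)-2F(x),\tag{5}
$$

$$
D\ell_i=J_i^+-\xi_i\big(\|d_i\|^2+\beta_i-\langle d_i,w_i\rangle\big),\tag{6}
$$

$$
DJ_i=\langle K_iDx_i,r^+\rangle+\langle K_ix_i,KDx\rangle,\tag{7}
$$

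$$
D\big(2\beta_i+\|d_i\|^2\big)\le-2\xi_i\beta_i-\|Du_i\|^2-2\langle d_i,Dq_i\rangle+\|Dq_i\|^2,\tag{8}
$$

$$
\langle K_ix_i,\lambda\rangle\le\ell_i\le\beta_i+\langle x_i,w_i-d_i\rangle.\tag{9}
$$

If $F_i\equiv0$, then (4) is an equality.

*Proof.* The definition of $\beta_i$ can be rewritten as

$$
F_i(z_i)+\langle z_i,q_i\rangle=F_i(x_i)+\langle x_i,q_i\rangle-\|d_i\|^2-\beta_i ,
$$

which gives (6). Since $\langle u_i,z_i\rangle\ge F_i(z_i)$, it also gives

$$
\|z_i\|^2-\|x_i\|^2=-2\langle z_i,u_i+q_i\rangle-\|d_i\|^2\le-2\ell_i+2\langle x_i,w_i\rangle+\|d_i\|^2+2\beta_i ,
$$

with equality if $F_i\equiv0$. By (3), $D\langle x_i,w_i\rangle=(1-\varphi\xi_i)J_i^+-\xi_i\langle x_i,w_i\rangle$, and (4) follows. Identity (5) follows from $\lambda^+-r^+=\lambda$, and (7) is a direct expansion.

Both sides of (8) vanish if $\xi_i=0$. If $\xi_i=1$, the subgradient inequality at $z_i$ gives $\beta_i^+\le\langle Du_i,d_i^+\rangle$. Since $d_i^++Du_i=d_i-Dq_i$, we obtain

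$$
2\beta_i^++\|d_i^+\|^2\le\|d_i-Dq_i\|^2-\|Du_i\|^2,
$$

which is (8). Finally, $0\le F_i(x_i)\le\beta_i+\langle u_i,x_i\rangle$ gives (9). ∎

Averaging these relations over the schedule produces the numbers $\theta_i$.

**Proposition 2.2.** Let $\epsilon\in\mathbb R$. There are functions $h_i,\chi_i,\psi_i$ on $\mathcal S$ and a constant $C$, depending only on the schedule, $\theta$ and $\epsilon$, such that

$$
U_0=\sum_i\Big[m_i\big(\|x_i\|^2+2\langle x_i,w_i\rangle\big)+2h_i(s)\ell_i\Big]+\|\lambda-r\|^2,
$$

$$
U=U_0+\sum_i\big[\chi_i(s)J_i+\psi_i(s)\|d_i\|^2\big]
$$

satisfy

$$
\mathbb E_kDU\le-2F(x)-\epsilon\|r\|^2-\sum_ip_i(2\theta-2\theta_i-\epsilon)\|d_i\|^2+\mathcal E,\tag{10}
$$

where

$$
|\mathcal E|\le C\sum_i\mathbb E_k\Big[\xi_i\beta_i+\|d_i\|\|w_i\|+|DJ_i|+\big|D\|d_i\|^2\big|\Big].
$$

If $F\equiv0$, then (10) is an equality.

*Proof.* See Appendix A.1. ∎

The theorems are stated in the original, unshifted variables.

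**Theorem 2.3 (Global Convergence and Sub-linear Rate).** Let Assumption 2.1 hold and let $\theta>\theta^*$. Suppose that one of the following holds.

(i) The schedule is memoryless, and

$$
\rho\,\|AP^{1/2}\|\le\frac{\theta-\theta^*}{24(1+\theta)^2}.\tag{11}
$$

(ii) The schedule is Markov, Assumption 2.2 holds, and $\rho\|A\|(1+a\|A\|)\le c$, where $c>0$ is a suitable constant depending only on the schedule and $\theta$.

Then $(x^k,\lambda^k)$ converges almost surely to a saddle point, and its second moments are bounded. Moreover, there are integrable random variables $C_1,C_2$ such that the averages $\bar x^k=\frac1k\sum_{j=1}^kx^j$ satisfy, for all $k\ge1$,

$$
\|A\bar x^k-b\|\le\frac{C_1}k,\qquad|f(\bar x^k)-f(x^*)|\le\frac{\|\lambda^*\|C_1+C_2}k.\tag{12}
$$

*Proof.* See Appendix A.2. ∎

For a linear rate we use the condition that [8, Assumption 2.4] imposes on the synchronous method. When $\mathcal X$ is bounded, it implies Assumption 2.2.

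**Assumption 2.3 (Lipschitz Inverse Mapping).** There is $a'>0$ such that, for $x,\lambda,e$ as in Assumption 2.2,

$$
\|x-x^*\|+\|\lambda-\lambda^*\|\le a'\big(\|e\|+\|Ax-b\|\big)
$$

whenever the right side is sufficiently small.

**Theorem 2.4 (Linear Convergence Rate).** Under the hypotheses of Theorem 2.3 and Assumption 2.3, the iterates almost surely converge R-linearly.

*Proof.* See Appendix A.3. ∎

## 3 Divergence below the Critical Predictor Length

The threshold is attained by problems with scalar blocks of the form

$$
\underset{x\in\mathbb R^N}{\text{minimize}}\quad0\qquad\text{subject to}\quad Ax=0,\tag{13}
$$

where $A$ is square with singular values in $[1,2]$. They satisfy Assumptions 2.1–2.3.

**Theorem 3.1 (Exponential Divergence).** Consider a Markov schedule and a worker $i$ with $\theta<\theta_i$.

(a) Let $A=I$ and $(x_i^0,\lambda_i^0)\ne0$. For all sufficiently small $\rho$,

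$$
\limsup_{k\to\infty}\frac1k\log\mathbb E\|(x^k,\lambda^k)\|^2>0 .
$$

(b) Take instead $N$ workers whose arrival processes are independent copies of that of worker $i$, where $N\ge16v_i/(\theta_i-\theta)$ is a power of two. There are a problem (13), a number $\rho_0>0$ and a set $\mathcal R$ with the following property. For every $\rho\in(0,\rho_0)\setminus\mathcal R$ and every nonzero starting point, almost surely

$$
\limsup_{k\to\infty}\frac1k\log\|(x^k,\lambda^k)\|\ge\frac{p_i(\theta_i-\theta)\rho^2}{8},
$$

and $(\bar x^k)$ is unbounded. The Lebesgue measure of $\mathcal R\cap(0,\delta)$ is $O(e^{-c/\sqrt\delta})$ for some $c>0$.

*Proof.* See Appendix B.1. ∎

## 4 Examples

### 4.1 Critical Lengths of Common Schedules

Independent workers with bounded i.i.d. gaps $T$ form a Markov schedule, whose state is the vector of current delays. The renewal variance formula gives $v_i=\operatorname{Var}T/\mathbb ET$ in this case.

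| Schedule | $\theta^*$ |
|---|---|
| Synchronous | $0$ |
| One worker per iteration, in cyclic order | $N-1$ |
| One worker per iteration, uniformly at random | $3(N-1)/2$ |
| Memoryless, with $\min_ip_i=p$ | $3(1-p)/(2p)$ |
| Independent workers with i.i.d. gaps $T$ | $\mathbb ET-1+\operatorname{Var}T/(2\mathbb ET)$ |

**Corollary 4.1 (The Original Algorithm).** Let $\theta=1$, and let each worker report independently with probability $p$ at each iteration. If $p>3/5$, the conclusions of Theorem 2.3 hold for every problem (1) with a saddle point, provided that

$$
\rho\|A\|\le\frac{5p-3}{192\,p^{3/2}}.
$$

If $p<3/5$, the conclusions of Theorem 3.1 hold.

*Proof.* Here $1-\theta^*=(5p-3)/(2p)$. ∎

For i.i.d. gaps, the condition $\theta^*<1$ reads $(\mathbb ET)^2+\mathbb ET^2<4\,\mathbb ET$. With maximum delay $\tau=2$, it holds for every law except $T\equiv2$. For geometric gaps truncated at $\tau$, the value $\theta^*$ increases to $3(1-p)/(2p)$ as $\tau\to\infty$. Thus $3/5$ is also the limiting threshold under the bounded delay condition of [8].

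### 4.2 A Reformulation for Nonlinear Coupling Constraints

Chen and Liu leave the asynchronous treatment of nonlinear constraints for future work. Add to (1) the constraint $\sum_ig_i(x_i)\le0$, where each $g_i$ has real-valued convex components, and suppose that a saddle point $(x^*,\lambda^*,\mu^*)$ exists.

Give worker $i$ the variable $(x_i,t_i)$ and the set $\{x_i\in\mathcal X_i,\ t_i\ge g_i(x_i)\}$. Couple the blocks by $Ax=b$ and $\sum_it_i=0$. This problem has the form (1). It has a saddle point with the same multipliers and with

$$
t_i^*=g_i(x_i^*)-\frac1N\sum_jg_j(x_j^*).
$$

Its objective is constant in $t$, but Theorem 2.3(i) needs no strong convexity. Under the hypotheses of that theorem we obtain almost sure convergence, the bounds (12), and

$$
\sum_ig_i(\bar x_i^k)\le\sum_i\bar t_i^k=O(1/k).
$$

No Lipschitz condition on the $g_i$ is needed.

## 5 Conclusion and Future Works

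The predictor must cover the mean number $m_i-1$ of missed iterations plus half the clock variance $v_i$. Above this length, strong convexity is unnecessary. Below it, reducing the step size does not restore convergence.

We have not decided the boundary case $\theta=\theta^*$, nor whether Assumption 2.2 can be dropped for schedules with memory. The constant in (11) is not optimized, and the exceptional set in Theorem 3.1(b) may be an artifact of the proof. Computation times that depend on the iterates lie outside our model.

## A Proofs in Section 2.2

### A.1 Proof of Proposition 2.2

An overline denotes a stationary mean. Since the chain is finite and irreducible, every function $\omega(s,s^+)$ admits a solution $\chi$ of the Poisson equation $\mathbb E_k[\omega+D\chi]=\overline\omega$, unique up to an additive constant. For any adapted $Z$ we then have

$$
\mathbb E_k\big[\omega Z+D(\chi Z)\big]=\overline\omega Z+\mathbb E_k[\chi^+DZ].\tag{14}
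$$

Let $h_i$ solve the Poisson equation for $\omega=1-m_i\xi_i$, whose mean is zero. Choose the constant so that

$$
2\overline{h_i}=2\theta+3-2m_i-\epsilon .\tag{15}
$$

The variables $m_i\xi_i-1-Dh_i$ are martingale differences, and their partial sums are $m_in_i(k)-k+O(1)$. Hence $v_i$ is their stationary mean square. Since $\mathbb E_k[m_i\xi_i-1-h_i^+]=-h_i$, this gives

$$
v_i=\overline{(m_i\xi_i-1-h_i^+)^2}-\overline{h_i^2}=m_i-1-2m_i\overline{\xi_ih_i^+}+2\overline{h_i}.\tag{16}
$$

Multiply (4) by $m_i$, sum over $i$, and add (5). The terms containing $\ell_i$ add up to $2(1-m_i\xi_i)\ell_i$. Apply (14) with $Z=2\ell_i$, and then use (6), to get

$$
\begin{aligned}
\mathbb E_kDU_0\le-2F(x)+\sum_i\mathbb E_k\Big[&\xi_i(m_i-2h_i^+)\|d_i\|^2+2\xi_i(m_i-h_i^+)\beta_i+2\xi_ih_i^+\langle d_i,w_i\rangle\\
&+(2m_i-2\varphi m_i\xi_i+2h_i^+)J_i^+-J_i\Big].
\end{aligned}\tag{17}
$$

Write $J_i^+=J_i+DJ_i$. By (15), the coefficient of $J_i$ has mean $2m_i-2\varphi+2\overline{h_i}-1=-\epsilon$. By (15) and (16), the coefficient of $\|d_i\|^2$ has mean

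$$
1-p_i\big(m_i-1-v_i+2\overline{h_i}\big)=-p_i(2\theta-2\theta_i-\epsilon).
$$

Let $\chi_i$ and $\psi_i$ solve the Poisson equations for these two coefficients. Applying (14) with $Z=J_i$ and $Z=\|d_i\|^2$, and using $\sum_iJ_i=\|r\|^2$, yields (10). The only inequality used is (4). ∎

### A.2 Proof of Theorem 2.3

Put $\epsilon=\theta-\theta^*$, $\kappa=\|K\|$ and $R^2=\|d\|^2+\|r\|^2+\|w\|^2$. In each case we construct $V$ and $c_0>0$ such that

$$
V\ge\tfrac12\big(\|x\|^2+\|\lambda\|^2\big),\qquad\mathbb E_kDV\le-2F(x)-c_0R^2.\tag{18}
$$

**Case (i).** Here each $h_i$ is constant. By (15) and $\theta_i=\frac32(m_i-1)$, we have $m_i+\epsilon\le2h_i\le2\varphi$. Also $m_i\le\varphi$ and $\epsilon\le\varphi$. Set $t=\varphi\|KP^{1/2}\|$. Then (11) gives

$$
\varphi t\le\epsilon/24,\qquad t\le1/24,\qquad\kappa\sqrt\varphi\le t .
$$

Let $M=P^{-1}$, let $\Xi$ be block diagonal with blocks $\xi_iI$, and let $\eta=Dx=\Xi d$. Define

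$$
G=\mathbb E\big[(M\Xi-I)K^TK(M\Xi-I)\big].
$$

Then $0\preceq G\preceq\kappa^2\varphi I\preceq t^2I$.

The coefficient of $J_i^+$ in (17) is $1-\epsilon-2\varphi(m_i\xi_i-1)$, and $\mathbb E_k[m_i\xi_i-1]=0$. By (7) and the identity $\Xi=(M\Xi-I)P+P$, the terms containing $J$ therefore sum to

$$
-\epsilon\|r\|^2+(1-\epsilon)\mathbb E_kD\|r\|^2-2\varphi\,\mathbb E_k\langle K(M-I)\eta,r^+\rangle-2\varphi\,\mathbb E_k\langle x,G\eta\rangle .
$$

Since $G$ is symmetric, $2\langle x,G\eta\rangle=D\langle x,Gx\rangle-\langle\eta,G\eta\rangle$. This identity is what makes an error bound unnecessary. Set

$$
V_1=U_0-(1-\epsilon)\|r\|^2+\varphi\langle x,Gx\rangle+\sum_i\frac{m_i}2\big(2\beta_i+\|d_i\|^2\big).
$$

Write $X=\|P^{1/2}d\|$, $Y=\|r\|$, $W=\|P^{1/2}w\|$ and $Z^2=X^2+Y^2$. In (17), the coefficient of $\beta_i$ is $2p_i(m_i-h_i)\le1$, and (8) contributes $-\beta_i$. Using (3), we obtain

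$$
\begin{aligned}
\mathbb E_kDV_1\le{}&-2F(x)-\epsilon Z^2+\sum_ip_i(2h_i-m_i)\langle d_i,w_i\rangle-\varphi\,\mathbb E_k\langle K(3M-2I)\eta,r^+\rangle\\
&+\varphi\,\mathbb E_k\langle\eta,G\eta\rangle+\|w\|^2+\varphi^2\sum_im_i\mathbb E_k\big[\xi_i\|K_i^Tr^+\|^2\big].
\end{aligned}
$$

Now use $r^+=r+K\eta$, $\mathbb E_k\eta=Pd$, $\mathbb E_k\|\eta\|^2=X^2$ and $\|d\|\le\sqrt\varphi X$. The last five terms are at most, respectively,

$$
2\varphi XW,\qquad3\varphi(tXY+t^2X^2),\qquad\varphi t^2X^2,\qquad\varphi W^2,\qquad2\varphi t^2Z^2 .
$$

Their sum is at most $(\epsilon/4+2\varphi t)Z^2+5\varphi^2W^2/\epsilon$.

Next, (3) and Young's inequality with parameter $p_i/2$ give

$$
\mathbb E_k\|w_i^+\|^2\le\Big(1-\frac{p_i}2\Big)\|w_i\|^2+\mathbb E_k\big[(3\varphi+\varphi^2\xi_i)\|K_i^Tr^+\|^2\big].
$$

Summing over $i$ yields $\mathbb E_kD\|w\|^2\le-W^2/2+8t^2Z^2$. Hence $V=V_1+(12\varphi^2/\epsilon)\|w\|^2$ satisfies

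$$
\mathbb E_kDV\le-2F(x)-\Big(1-\frac14-\frac1{12}-\frac16\Big)\epsilon Z^2-\frac{\varphi^2}\epsilon W^2 .
$$

For the lower bound, discard nonnegative terms and use $2\langle x_i,w_i\rangle\ge-\frac14\|x_i\|^2-4\|w_i\|^2$. This gives

$$
V\ge\tfrac34\langle x,Mx\rangle+\|\lambda\|^2+2\sum_i(h_i-1)\langle K_ix_i,\lambda\rangle .
$$

The last term has modulus at most $t(\langle x,Mx\rangle+\|\lambda\|^2)$. This proves (18).

**Case (ii).** All constants below depend only on the schedule and $\theta$. Let $\tilde\kappa=\kappa(1+a\|A\|)\le1$ and $\alpha=\epsilon\min_ip_i$.

Apply Assumption 2.2 at $(z,\lambda)$. There $\rho e=w-d$, and the constraint residual multiplied by $\rho$ is $r+Kd$. We get $\rho\|z\|\le4aR$, and so $\kappa\|x\|\le(1+4a\|A\|)R$. By (7), $|DJ_i|\le C\tilde\kappa R^2$.

Moreover, $Dd_i=-Du_i-Dq_i$ and $\|Dq_i\|\le\|w_i\|+2\varphi\kappa R$. Young's inequality therefore bounds the error in (10) by

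$$
|\mathcal E|\le\frac\alpha4\|d\|^2+B_0\Big(\sum_i\mathbb E_k\big[\xi_i\beta_i+\|Du_i\|^2\big]+\|w\|^2+\tilde\kappa R^2\Big)
$$

for some constant $B_0$.

Let $\nu_i(s)\ge1$ be the expected number of iterations until worker $i$ next reports. Then $\nu_i=1+\mathbb E_k[(1-\xi_i)\nu_i^+]$, so (3) gives

$$
\mathbb E_kD\big(\nu_i\|w_i\|^2\big)\le-\|w_i\|^2+C\kappa R^2 .
$$

Define

$$
V=U+B_1\sum_i\big(2\beta_i+\|d_i\|^2\big)+B_2\sum_i\nu_i\|w_i\|^2,\qquad B_1\ge B_0 .
$$

By (8), the $B_1$ term absorbs the sum in the bound on $\mathcal E$. It costs at most $\frac\alpha4\|d\|^2+B'(\|w\|^2+\kappa R^2)$, where $B'$ depends on $B_1$. If $B_2\ge B_0+B'+\alpha$, then

$$
\mathbb E_kDV\le-2F(x)-(\alpha/2-C\tilde\kappa)R^2 .
$$

By (9), we also have

$$
\Big|U-\sum_im_i\|x_i\|^2-\|\lambda\|^2\Big|\le C\Big(\|x\|(\|d\|+\|w\|)+\|d\|^2+\sum_i\beta_i+\kappa(\|x\|^2+\|\lambda\|^2)\Big).
$$

Choosing first $B_1$ large, then $B_2$ large, and finally $\tilde\kappa$ small proves (18).

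**Consequences of (18).** The process $V^k$ is a nonnegative supermartingale. It therefore converges almost surely, the iterates are almost surely bounded and have bounded second moments, and $\mathbb E\sum_k(F(x^k)+R_k^2)<\infty$. In particular $F(x),d,r,w\to0$ almost surely.

Since $w_i-d_i-K_i^T\lambda\in\partial F_i(z_i)$ and subdifferentials have closed graphs, every cluster point is a saddle point.

Next, $0\le\beta_i\le F_i(x_i)+\|u_i\|\|d_i\|\to0$. By (9), $\limsup\ell_i\le0$ for each $i$, while $\sum_i\ell_i\ge\langle r,\lambda\rangle\to0$. Hence every $\ell_i\to0$.

It follows that $V-\|(x,\lambda)\|_\circ^2\to0$. Here $\|(x,\lambda)\|_\circ^2=\sum_im_i\|x_i\|^2+\|\lambda\|^2$, with $\varphi\langle x,Gx\rangle$ added in case (i). This norm does not depend on the chosen saddle point.

We finish as in [10]. Almost surely, the $\|\cdot\|_\circ$-distance from the iterates to each point of a countable dense set of saddle points converges. The same then holds for every saddle point. Taking a cluster point shows that the whole sequence converges.

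In the original variables, the corrector step and Jensen's inequality give

$$
A\bar x^k-b=\frac{\lambda^k-\lambda^0}{\rho k},\qquad
0\le f(\bar x^k)-f(x^*)+\langle\lambda^*,A\bar x^k-b\rangle\le\frac1{\rho k}\sum_{j\ge1}F(x^j-x^*).
$$

Thus (12) holds with $C_1=\sup_k\|\lambda^k-\lambda^0\|/\rho$ and $C_2=\sum_jF(x^j-x^*)/\rho$. We have seen that $C_2$ is integrable. The maximal inequality $\mathbb P(\sup_kV^k\ge H)\le V^0/H$ shows that $\sup_k\sqrt{V^k}$ is integrable, and hence so is $C_1$. ∎

### A.3 Proof of Theorem 2.4

Here constants may depend on the problem and on $\rho$. By (9) and the bound on $\beta_i$ above,

$$
V\le C\big(\|x\|^2+\|\lambda\|^2+F(x)+R^2\big).
$$

When $R$ is small, Assumption 2.3 at $(z,\lambda)$ gives $\|x\|+\|\lambda\|\le CR$. Otherwise $R$ is bounded away from zero. So (18) implies $\mathbb E_kDV\le-c_1\min(V,1)$ for some $c_1\in(0,1)$.

For an integer $H\ge1$, stop the process $(1-c_1/H)^{-k}V^k$ when $V^k$ first exceeds $H$. The stopped process is a nonnegative supermartingale, and so it is almost surely bounded. Hence $V^k$ decays geometrically on the event $\{\sup_kV^k\le H\}$. The union of these events has probability one. ∎

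## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

Write $p,m,v$ for $p_i,m_i,v_i$, and let $\epsilon=\theta-\theta_i<0$.

For (b), take $A=\Omega H$. Here $H$ is an orthogonal matrix with entries $\pm N^{-1/2}$, and $\Omega=\operatorname{diag}(\omega_j)$ has rationally independent entries in $[1,2]$. The schedule is driven by $N$ independent copies of the chain. The product chain has a stationary law of full support, so it is irreducible on its reachable states.

In (a) the blocks decouple. It is therefore enough to treat the same setting with $N=1$ and $A=1$.

**Step 1: Cycles.** Fix a state $s^\circ$ with $i\in\mathcal A(s^\circ)$. Let $1\le k_0<k_1<\cdots$ be the times at which all copies are in $s^\circ$. At these times all workers have just received the predictor, so $y=(x,\lambda)$ determines the state of the algorithm.

The vectors $y_n=y^{k_n}$ therefore satisfy $y_{n+1}=B_ny_n$ with i.i.d. matrices $B_n$. A typical cycle has matrix $B$ and length $L$, and $L$ has exponential tails. Let $n_j$ be the number of arrivals of worker $j$ in the cycle.

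Use the norm $|y|^2=m\|x\|^2+\|\lambda\|^2$, and start a cycle from a vector with $|y|=1$. Each step changes the iterate by at most $C\rho$ times the largest norm so far in the cycle. Hence

$$
|B-I|\le(1+C\rho)^L-1 .
$$

Below, $O(\rho^j)$ denotes a quantity bounded by $C\rho^jL^Ce^{C\rho L}$. For small $\rho$, its expectation is at most $C\rho^j$. Throughout the cycle, with $(x,\lambda)$ denoting its starting point, (3) gives

$$
w=O(\rho^2),\qquad d=-\rho A^T\lambda+O(\rho^2),\qquad r=\rho Ax+O(\rho^2).
$$

Consequently,

$$
By-y=\rho\Big(\big(-n_j(A^T\lambda)_j\big)_{j\le N},\ LAx\Big)+O(\rho^2).\tag{19}
$$

**Step 2: Mean-square growth.** Let $Q(y)$ be the value of $U$ at the start of a cycle. It equals $|y|^2$ plus $\rho$ times a quadratic form with bounded coefficients.

Since $F\equiv0$, (10) is an equality and $\beta_j=0$. By Step 1 and (7), the other error terms are $O(\rho^3)$. Summing over the cycle by optional stopping gives

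$$
\begin{aligned}
\mathbb EQ(By)-Q(y)&=\rho^2|\epsilon|\,\mathbb EL\,\big(\|Ax\|^2+p\|A^T\lambda\|^2\big)+O(\rho^3)\\
&\ge\rho^2p|\epsilon|\,\mathbb EL-C\rho^3 .
\end{aligned}\tag{20}
$$

Let $\alpha=c\rho^2$ with $c>0$ small. Since $e^{-\alpha L}\ge1-\alpha L$, we get $\mathbb E[e^{-\alpha L}Q(By)]\ge Q(y)$. So $\mathbb E[e^{-\alpha k_n}Q(y_n)]$ is nondecreasing in $n$. It is positive for small $\rho$, because $y_0$ is close to the starting point along any one fixed initial path. Thus $\sum_ke^{-\alpha k}\mathbb E|y^k|^2=\infty$, which proves (a).

**Step 3: Logarithmic growth on short cycles.** The variable $mn_j-L$ is the sum over a cycle of the martingale differences in Appendix A.1. Differences from distinct copies are conditionally independent. Therefore

$$
\mathbb E(L-mn_j)=0,\qquad\mathbb E\big[(L-mn_j)(L-mn_l)\big]=v\,\mathbb EL\cdot\mathbf 1_{j=l}.
$$

By (19),

$$
Q(By)-Q(y)=2\rho\sum_j(L-mn_j)\,x_j(A^T\lambda)_j+O(\rho^2).
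$$

Its second moment is $4\rho^2v\,\mathbb EL\,\Psi(y)+O(\rho^3)$, where

$$
\Psi(y)=|y|^{-4}\sum_jx_j^2(A^T\lambda)_j^2 .
$$

Call a cycle *short* if $L\le\rho^{-1/2}$, and *long* otherwise. A short cycle has $|B-I|\le C\sqrt\rho$. Long cycles have probability at most $Ce^{-c/\sqrt\rho}$, so they contribute at most $C\rho^3$ to the moments above. Using (20) and the inequality $\log(1+u)\ge u-u^2/2-|u|^3$ for $|u|\le1/2$, we obtain

$$
\mathbb E\Big[\mathbf 1_{\rm short}\log\frac{Q(By)}{Q(y)}\Big]\ge\rho^2\,\mathbb EL\,\big(p|\epsilon|-2v\Psi(y)\big)-C\rho^3 .\tag{21}
$$

**Step 4: Long cycles.** The least singular value of $B$ is at least $|\det B|/|B|^{2N-1}$. Writing $\log^-u=\max(0,-\log u)$, we get

$$
\mathbf 1_{\rm long}\log\frac{Q(By)}{Q(y)}\ge-\Lambda,\qquad
\Lambda:=\mathbf 1_{\rm long}\big(2\log^-|\det B|+CL\big).
$$

For a fixed cycle, $\det B$ is a polynomial in $\rho$ of degree at most $CL$, and it equals $1$ at $\rho=0$. It is thus a product of at most $CL$ factors $1-\zeta\rho$ with $\zeta\in\mathbb C$. Each factor satisfies

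$$
\int_0^1\log^-|1-\zeta\rho|\,d\rho\le2 .
$$

To see this, replace $\zeta$ by its real part. For $\zeta\le1$ the integral is at most $1$, and for $\zeta>1$ it is at most $2/\zeta$.

By Tonelli's theorem,

$$
\int_0^\delta\mathbb E\Lambda\,d\rho\le C\,\mathbb E\big[L\,\mathbf 1_{L>\delta^{-1/2}}\big]\le Ce^{-c/\sqrt\delta}.
$$

Let $\mathcal R=\{\rho:\mathbb E\Lambda>\rho^3\}$. Markov's inequality on dyadic intervals gives the stated bound on its measure. Add to $\mathcal R$ the countably many $\rho$ for which the matrix of some initial path up to time $k_0$ is singular. For small $\rho\notin\mathcal R$, all $y_n$ are then almost surely nonzero.

**Step 5: Averaging $\Psi$.** By (19), $\mathbb E(By-y)=\rho\,\mathbb EL\,\Gamma y+O(\rho^2)$, where $\Gamma(x,\lambda)=(-pA^T\lambda,Ax)$. Along the flow $e^{t\Gamma}y$ with $|y|=1$,

$$
(Hx)_j=\sqrt p\,a_j\cos(\sqrt p\,\omega_jt+\phi_j),\qquad\lambda_j=a_j\sin(\sqrt p\,\omega_jt+\phi_j),\qquad\sum_ja_j^2=1 .
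$$

Consider a sum of sinusoids with rationally independent frequencies and amplitudes $c_j$. The time mean of its fourth power is at most $\frac34(\sum_jc_j^2)^2$. Hence $x_j^4$ and $(A^T\lambda)_j^4$ have time means at most $\frac34(p/N)^2$ and $\frac34(4/N)^2$. By the Cauchy–Schwarz inequality, $\Psi$ has time mean at most $3p/N$.

Along the flow, $\Psi$ is a trigonometric polynomial with fixed frequencies and bounded coefficients. So there is $t_0$ such that its average $\widehat\Psi(y)$ over $[0,t_0]$ is at most $4p/N$ for every $y\neq0$. Define

$$
\Phi(y)=\int_0^{t_0}(1-t/t_0)\,\Psi(e^{t\Gamma}y)\,dt .
$$

This function is bounded, smooth away from $0$, and homogeneous of degree zero. Integration by parts gives $\langle\nabla\Phi(y),\Gamma y\rangle=\widehat\Psi(y)-\Psi(y)$. Using Taylor's formula on short cycles and boundedness on long ones, we get

$$
\mathbb E\Phi(By)-\Phi(y)=\rho\,\mathbb EL\,\big(\widehat\Psi(y)-\Psi(y)\big)+O(\rho^2).\tag{22}
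$$

**Step 6: Conclusion.** Put $\Theta=\log Q-2v\rho\,\Phi$. By Step 4, $\Theta(y_{n+1})-\Theta(y_n)\ge Z_n-\Lambda_n$, where

$$
Z_n=\mathbf 1_{\rm short}\log\frac{Q(y_{n+1})}{Q(y_n)}-2v\rho\big(\Phi(y_{n+1})-\Phi(y_n)\big).
$$

The $Z_n$ are uniformly bounded. By (21), (22) and $N\ge16v/|\epsilon|$, their conditional means are at least

$$
\rho^2p\,\mathbb EL\,\big(|\epsilon|-8v/N\big)-C\rho^3\ge\tfrac12\rho^2p|\epsilon|\,\mathbb EL-C\rho^3 .
$$

The $\Lambda_n$ are i.i.d. with mean at most $\rho^3$. Apply the strong laws for bounded martingale differences and for i.i.d. variables. For small $\rho\notin\mathcal R$, they give almost surely

$$
\liminf_{n\to\infty}\frac{\Theta(y_n)}n\ge\tfrac14\rho^2p|\epsilon|\,\mathbb EL .
$$

Since $\Theta(y)-2\log|y|$ is bounded and $k_n/n\to\mathbb EL$, the growth rate in (b) follows.

Finally, $\rho kA\bar x^k=\lambda^k-\lambda^0$ and $\rho Ax^k=\lambda^k-\lambda^{k-1}$. If $(\bar x^k)$ were bounded, the iterates would grow at most linearly. Hence $(\bar x^k)$ is unbounded. ∎
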